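# NEARLY SECOND-ORDER CONVERGENCE OF MONOTONE POWER PENALTY SCHEMES FOR UNIFORMLY ELLIPTIC HJB COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the total error made when a stationary Hamilton-Jacobi-Bellman (HJB) complementarity problem on $\mathbb R^n$ is discretized and then penalized. The operators are uniformly elliptic, with $C^{1,1}$ coefficients and positive discount. The scheme is monotone, nondegenerate and second-order consistent, with a bounded stencil and Lipschitz weights. For $C^{1,1}$ data the maximum error is $O(h^2|\log h|+\lambda^{-k})$, where $h$ is the mesh size, $\lambda$ the penalty parameter and $1/k$ the power of the penalty. Both exponents are optimal. No regularity of the free boundary or of the optimal control is assumed. We also obtain the optimal exponent of $h$ for Hölder and Lipschitz data.

**Key words:** *HJB equation; complementarity problem; monotone scheme; penalty method; convergence rate*

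**Mathematics Subject Classification:** *65N06, 65N15, 49L25, 35R35*

## 1 Introduction

A game in which one player controls a diffusion and the other stops it leads to the complementarity problem

$$\max\Big\{\min_{q\in\mathcal Q}\big[\mathcal L_qv-\phi_q\big],\ v-\psi\Big\}=0\quad\text{in }\mathbb R^n, \tag{1.1}$$

where $\mathcal L_qv=-a_q(x):D^2v-b_q(x)\cdot Dv+c_q(x)v$. A perpetual American option under uncertain volatility is an example. On the lattice $Z_h=h\mathbb Z^n$ we replace $\mathcal L_q$ by

$$A_qw(x)=h^{-2}\sum_{z\in\mathbb Z^n,\ |z|\le m}\pi_q(x,z)\,w(x+hz),$$

with weights that may depend on $h$. This gives the following problem.

**Problem 1.1.** Find a bounded $v_h:Z_h\to\mathbb R$ such that

$$\max\Big\{\min_{q\in\mathcal Q}\big[A_qv_h-\phi_q\big],\ v_h-\psi\Big\}=0. \tag{1.2}$$

Zhang, Yang and Wang [25] approximated finite systems of the form (1.2) by a power penalty and proved the rate $\lambda^{-k}$ for fixed matrices. See also Witte and Reisinger [24]. To assess the computed value one also needs the distance from $v_h$ to $v$. Taylor expansion does not give it, because $D^2v$ jumps at the free boundary. Even without an obstacle, solutions of equations with two controls may be no better than $C^{2,\sigma}$, with $\sigma$ arbitrarily small [12].

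For HJB equations without an obstacle, Krylov's regularization method gives the order $h^{1/2}$ [2, 16], and $h^{2/3}$ for uniformly elliptic equations in bounded domains [17]. Constant coefficients are treated in [11]. Problem (1.1) is neither convex nor concave. Fractional orders for it are due to Jakobsen [15] and to Bonnans, Maroso and Zidani [4], and a small algebraic order for uniformly elliptic equations without convexity is due to Caffarelli and Souganidis [8]. Several of these works allow degenerate operators or boundaries, which we do not.

Orders close to two are classical for finite element approximations of the linear obstacle problem [1, 23], and are stated for a finite element approximation of HJB equations in [5]. To our knowledge, no order above one has been proved for finite difference approximations of (1.1) without assumptions on the solution. We prove the order two, up to a logarithm.

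We write $|\cdot|$ for the maximum norm and $\delta_i^2w(x)=h^{-2}(w(x+he_i)-2w(x)+w(x-he_i))$. The symbol $\|\cdot\|_{(\gamma)}$ denotes the $C^{0,\gamma}(\mathbb R^n)$ norm if $0<\gamma\le1$, and the $C^{1,\gamma-1}(\mathbb R^n)$ norm if $1<\gamma\le2$. We fix $m,\Lambda\ge1$ and make the following assumptions.

**(A)** For all small $h$, all $q$ and all $x\in\mathbb R^n$:

- (A1) $\pi_q(x,z)\le0$ for $z\ne0$, and $\pi_q(x,\pm e_i)\le-1/\Lambda$;
- (A2) the weights are bounded by $\Lambda$, are $\Lambda$-Lipschitz in $x$, and are continuous in $q$;
- (A3) $|A_qP(x)-\mathcal L_qP(x)|\le\Lambda h^2\sum_{j\le3}|D^jP(x)|$ for all polynomials $P$ of degree at most three.

**(B)** $\mathcal Q$ is a compact metric space, $a_q\ge I/\Lambda$, $c_q\ge1/\Lambda$, and the $C^{1,1}$ norms of $a_q,b_q,c_q$ are at most $\Lambda$. The functions $\phi_q,\psi$ are bounded in $\|\cdot\|_{(\gamma)}$ for some $\gamma\in(0,2]$, uniformly in $q$. All data are continuous in $q$.

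**Remark 1.2.** Schemes satisfying (A) always exist. Following Motzkin and Wasow [22], every positive definite matrix is interior to a cone generated by finitely many matrices $zz^\top$, $z\in\mathbb Z^n$. A partition of unity gives $a_q=\sum_z\beta_z(a_q)zz^\top$ with smooth $\beta_z\ge0$ and $\beta_{e_i}$ bounded below. Use second differences in these directions and centered differences for the drift, and enlarge $\Lambda$. Also, (A3) gives $A_q1\ge1/(2\Lambda)$ for small $h$, so $A_q$ is a strictly diagonally dominant M-matrix, as in [25].

Under (B), equation (1.1) has a unique bounded viscosity solution $v$ [9]. Our main result, Theorem 5.3, states that for $\gamma=2$ the penalized solution satisfies

$$\sup_{Z_h}|v-v_{h,\lambda}|\le C\big(h^2|\log h|+\lambda^{-k}\big).$$

The central step is Theorem 4.5. Fourth differences of $v_h$ can be of size $h^{-2}$, but their expected integral along the optimally controlled and stopped Markov chain is $O(|\log h|)$.

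Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n,m,\Lambda$. We always take $h\le h_0$, with $h_0$ small in terms of the same quantities.

## 2 Power Penalty Approach

We use the penalization of [25], with $k>0$ and $\lambda>1$.

**Problem 2.1.** Find a bounded $v_{h,\lambda}:Z_h\to\mathbb R$ such that

$$\min_{q\in\mathcal Q}\big[A_qv_{h,\lambda}-\phi_q\big]+\lambda[v_{h,\lambda}-\psi]_+^{1/k}=0. \tag{2.1}$$

A supersolution of (1.2) or (2.1) makes the left-hand side nonnegative, and a subsolution makes it nonpositive.

**Proposition 2.2.** *Problems 1.1 and 2.1 have unique solutions, and bounded subsolutions lie below bounded supersolutions. The solutions depend on $(\phi,\psi)$ with Lipschitz constant $C$ in the supremum norm. If $\|\phi_q\|_{(2)},\|\psi\|_{(2)}\le M$, then*

$$0\le v_{h,\lambda}-v_h\le(CM/\lambda)^k. \tag{2.2}$$

*Proof.* For small $\tau>0$, the map $w\mapsto w-\tau\min_q[A_qw-\phi_q]$ is an order-preserving contraction. Compose it with $\min\{\cdot,\psi\}$, or with the inverse of $t\mapsto t+\tau\lambda[t-\psi]_+^{1/k}$. The two compositions are order-preserving contractions, and their fixed points solve (1.2) and (2.1). This gives existence, uniqueness and comparison. Adding constants gives the Lipschitz dependence.

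The function $v_h$ is a subsolution of (2.1). Where $v_h=\psi$, (A1) gives $A_qv_h-\phi_q\ge A_q\psi-\phi_q\ge-CM$. Elsewhere $\min_q[A_qv_h-\phi_q]=0$. Hence $v_h+(CM/\lambda)^k$ is a supersolution. □

## 3 Linear Difference Inequalities

Let $B_r=B_r(x)=\{y\in Z_h:|y-x|\le r\}$. The *density* of a subset of a cube is the fraction of nodes it contains. All radii lie between a sufficiently large multiple of $h$ and $1$.

Call $Lw(y)=h^{-2}\sum_{|z|\le m}\pi(y,z)w(y+hz)$ *elliptic* if its weights are bounded and satisfy (A1), $0\le L1\le C$, and $|\sum_z\pi(y,z)z|\le Ch$. The structural constants may be enlarged by fixed factors. No regularity in $y$ is required. We write $G_Uf$ for the bounded solution of $Lw=f$ in $U$ with $w=0$ outside $U$.

We use the following estimates of Kuo and Trudinger [19, 20]. Let $L$ be elliptic and $0<\theta<1$. The constants $C$ and $\epsilon>0$ may depend on $\theta$.

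- **(ABP)** If $E\subset B_R$ has density $d$, then $G_{B_R}1_E\le CR^2d^{1/n}$.
- **(Weak Harnack)** If $g\ge0$ and $Lg\ge0$ on $B_R$, then $\{g>t\min_{B_{\theta R}}g\}$ has density at most $Ct^{-\epsilon}$ in $B_{\theta R}$.
- **(Harnack)** If moreover $Lg=0$ on $B_R$, then $\max_{B_{\theta R}}g\le C\min_{B_{\theta R}}g$.
- **(Hölder)** If $|w|\le R^2$ and $|Lw|\le1$ on $B_R$, then $|w(y)-w(y')|\le CR^2(|y-y'|/R)^\epsilon$ on $B_{\theta R}$.

We need three consequences. They adapt, respectively, the level set argument of Cranston and McConnell [10], the covering argument of Krylov and Safonov [18], and the second derivative estimate of Lin [21].

**Lemma 3.1.** *Let $g\ge0$ on $Z_h$ and $Lg\ge0$ on $B_R(x)$.*

*(i) If $w\le g$ and $Lw\le N$ on $B_R$, with $N\ge0$, then $w\le C(NR^2+g(x))$ on $B_{R/2}$.*

*(ii) If $2r\le R\le101r$, then $G_{B_R}(g1_{B_r})\le Cr^2g$ on $B_r$.*

*Proof.* (i) Let $LH=0$ in $B_{3R/4}$, with $H=g$ outside. Then $0\le H\le g$ and $w\le H+CNR^2$ on $B_R$. Apply Harnack's inequality to $H$.

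(ii) Fix $y\in B_r$. We may assume $g(y)>0$, since otherwise $g$ vanishes on $B_r$. Put $E_j=B_r\cap\{g>2^jg(y)\}$. The weak Harnack and ABP estimates give $M_j:=\sup G_{B_R}1_{E_j}\le Cr^22^{-j\epsilon/n}$. Comparison on $B_R\setminus E_j$ gives $G_{B_R}1_{E_j}\le M_j\,g/(2^jg(y))$. Therefore

$$G_{B_R}(g1_{B_r})(y)\le Cr^2g(y)+\sum_{j\ge0}2^{j+1}g(y)\,2^{-j}M_j\le Cr^2g(y).\qquad\square$$

**Lemma 3.2.** *For each $d>0$ there is $c_d>0$ such that $G_{B_{100r}}1_E\ge c_dr^2$ on $B_{2r}$ whenever $E\subset B_{2r}$ has density at least $d$.*

*Proof.* The value $G_U1_E(y)$ is the expected time spent in $E$, before leaving $U$, by the Markov chain with generator $-L$ started at $y$.

Enclose $B_{2r}$ in a smallest lattice cube $R_0$ with $2^j$ nodes per side. For a dyadic subcube $R$ of side $\ell$, let $3R$ and $5R$ be its concentric enlargements. We first note that $G_{5R}1_R\ge c\ell^2$ on $3R$. Near the center this follows by comparison with a concave paraboloid, and the weak Harnack inequality extends it to $3R$. For $\ell\le Ch$ it follows directly from (A1).

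By (ABP) there is therefore $\theta>0$ such that

$$G_{5R}1_E\ge c\ell^2\ge c'\,G_{5R}1\quad\text{on }3R \tag{3.1}$$

whenever $E$ has density greater than $1-\theta$ in $R$. If $R_0$ is such a cube, we are done.

Otherwise, let $E'$ be the union of the parents of the maximal dyadic cubes with this property. Then $E\subset E'\subset R_0$ and $\#E\le(1-\theta)\#E'$. When the chain enters $E'$, select a corresponding cube $R$, run the chain until it leaves $5R$, and repeat. By (3.1) and the strong Markov property,

$$G_{B_{100r}}1_{E'}\le C\,G_{B_{100r}}1_E.$$

After a number of replacements of $E$ by $E'$ that is bounded in terms of $d$, the density in $R_0$ exceeds $1-\theta$. □

Put $\Delta_mw(y)=h^{-2}\sum_{|z|\le m}(w(y+hz)-w(y))$. Summing in one coordinate at a time shows that

$$\Delta_m\text{ is a fixed nonnegative combination of translates of }\delta_1^2,\dots,\delta_n^2. \tag{3.2}$$

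**Lemma 3.3.** *For each $d>0$ there is $T$ with the following property. If $L,L'$ are elliptic, $g\ge0$ on $Z_h$, and $Lg\ge0$ on $B_{100r}(x)$, then $|L'g|\le Tr^{-2}g(x)$ on $B_r$ outside a set of density at most $d$.*

*Proof.* Suppose that $L+F$ is elliptic, and let $E=B_{2r}\cap\{Fg>t\}$. Then $L+1_EF$ is elliptic and $(L+1_EF)g\ge t1_E$. By Lemma 3.2, $E$ has density less than any given $d'$ once $t>g(x)/(c_{d'}r^2)$.

Apply this to $F=L'$, to small positive multiples of the $\delta_i^2$, and to $F'=-C\Delta_m-L'+(L'1)I$. Here $C$ is chosen so that the off-diagonal weights of $F'$ are nonpositive. Using (3.2), we obtain upper bounds for $L'g$, $\Delta_mg$ and $F'g$ outside a set of density $Cd'$. Since $L'g\ge-C\Delta_mg-F'g$, the lemma follows. □

## 4 Fourth Differences Along the Optimal Chain

It is convenient to allow several discretizations of each $\mathcal L_q$. From now on, a *scheme* is a family $A_\alpha$, indexed by $\alpha=(q,j)$ with $j$ in a finite set, which satisfies (A1)–(A3) at the nodes. We put $\phi_\alpha=\phi_q$ and minimize over $\alpha$ in (1.2). Proposition 2.2 remains valid. Until Section 5.3 we assume

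$$\|\phi_q\|_{(2)}\le1,\qquad\|\psi\|_{(2)}\le1.$$

Let $u$ solve (1.2), so that $|u|\le C$, and put $s_\alpha=A_\alpha u-\phi_\alpha$. At each node $y$, choose $\alpha(y)$ minimizing $s_\alpha(y)$. Choose also any set $K\subset Z_h$, with complement $D$, such that

$$u=\psi\ \text{ on }K,\qquad\min_\alpha s_\alpha=0\ \text{ on }D. \tag{4.1}$$

The operator $Aw(y)=A_{\alpha(y)}w(y)$ is elliptic, and all Green operators in this section refer to it. Define

$$\|f\|_*=\sup G_D|f|.$$

This is the largest expected integral of $|f|$ along the discounted chain generated by $-A$ and stopped on $K$. In particular, $\|1\|_*\le C$.

For $j=3,4$, let $\Theta_j(x)$ be the least $\Theta$ for which some polynomial $P$ of degree less than $j$ satisfies

$$\sum_i|D^iP(x)|\le\Theta,\qquad|u-P|\le\Theta h^j\ \text{ on }B_{2mh}(x).$$

Set $S=1+\|\Theta_3\|_*$. This number is finite, and we shall show at the end that $S\le C$. Finally, put

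$$\mu(y)=1+\Theta_3(y)+h^{-2}\sum_{|z|\le m}|s_{\alpha(y)}(y+hz)|.$$

### 4.1 Second differences

The first lemma rests on the subsolution property of second differences, familiar from the Evans–Krylov theory [7].

**Lemma 4.1.** *(i) Within distance $jh$ of a node where $u=\psi$, we have $0\le\psi-u\le C_jh^2$.*

*(ii) $|s_\alpha|+|\delta_i^2u|\le CS$ on $Z_h$, for all $\alpha$ and $i$.*

*(iii) $\|\mu\|_*\le CS$, and $|As_\alpha|\le C\mu$ on $D$ for all $\alpha$.*

*Proof.* (i) The function $w=\psi-u$ is nonnegative and satisfies $Aw\ge-C$. By (A1), $w(y\pm he_i)\le Cw(y)+Ch^2$. Iterate this inequality.

(ii) Let $F$ be one of the operators

$$A_\alpha,\qquad-\delta_i^2,\qquad A_\alpha+\Lambda^{-1}\delta_i^2,\qquad-\Delta_m.$$

Each has nonpositive off-diagonal weights. Each satisfies (A2) and (A3), with a larger constant, for a differential operator $\mathcal F$ with $C^{1,1}$ coefficients.

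We claim that $|[A_\beta,F]u|\le C\Theta_3$ for every $\beta$. Let $P$ be the polynomial defining $\Theta_3(y)$. By (A2), the coefficients of the commutator are $O(h^{-3})$, which handles $u-P$. Next, $FP=\mathcal FP+O(h^2\Theta_3(y))$ near $y$, and $\mathcal FP$ has local $C^{1,1}$ norm at most $C\Theta_3(y)$. Thus $|A_\beta FP(y)|\le C\Theta_3(y)$. The same holds for $FA_\beta P$, which proves the claim.

For $y\in D$ and $\beta=\alpha(y)$, it follows that

$$A(Fu)(y)=Fs_\beta(y)+O(1+\Theta_3(y)). \tag{4.2}$$

Let $K'$ be the set of nodes within distance $mh$ of $K$. If $y\notin K'$, then $s_\beta$ vanishes at $y$ and is nonnegative on the stencil, so $Fs_\beta(y)\le0$. If $y\in K'$, then $|s_\beta|\le C$ on the stencil by (i). Part (i) also gives $|Fu|\le C$ on $K$.

From any node of $K'$, the chain reaches $K$ within $nm$ jumps with probability at least $c$. The mean holding times are $O(h^2)$. Hence $\|1_{K'}\|_*\le Ch^2$, and (4.2) yields

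$$Fu\le C+C\|1+\Theta_3+h^{-2}1_{K'}\|_*\le CS.$$

We also have $A_\alpha u\ge-C$, by (4.1) on $D$ and by (i) on $K$. The first three choices of $F$ now give (ii).

(iii) With $F=-\Delta_m$, (4.2) gives

$$\mu\le A(\Delta_mu)+C(1+\Theta_3+h^{-2}1_{K'})\quad\text{on }D.$$

Apply $G_D$. Since $|G_DAw|\le2\sup|w|$, and $|\Delta_mu|\le CS$ by (3.2), we obtain $\|\mu\|_*\le CS$. The last assertion follows from (4.2) with $F=A_\alpha$. □

We now localize these bounds. For a center $x$ and a radius $r$, define $\Pi_r$ by

$$A\Pi_r=\mu\ \text{ on }D\cap B_{100r},\qquad\Pi_r=S\ \text{ on }K\cap B_{100r},\qquad\Pi_r=0\ \text{ outside }B_{100r},$$

and put $\kappa_r(x)=\Pi_r(x)$. Part (iii) of the next lemma says that a control which is optimal at one node is almost optimal on most of a cube.

**Lemma 4.2.** *(i) The function $\widehat\Pi_r=\min\{\Pi_r,S\}$ satisfies $A\widehat\Pi_r\ge0$ on $B_{100r}$, and $\widehat\Pi_r\le\Pi_r\le C\widehat\Pi_r$.*

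*(ii) If $r'\le r$, then $\Pi_r\le\Pi_{r'}+C\kappa_r(x)$ on $B_{2r'}$.*

*(iii) For each $d>0$ there is $T$ such that, for every $y\in B_{r/400}$, the function $s_{\alpha(y)}$ satisfies $|s_{\alpha(y)}|\le T\Pi_r(y)$ on $B_{r/400}$ outside a set of density at most $d$.*

*(iv) $\|\kappa_r\|_*\le CSr^2$.*

*Proof.* (i) We have $0\le\Pi_r\le\|\mu\|_*+S\le CS$. A node where $\widehat\Pi_r=S$ is a maximum point, so $A\widehat\Pi_r\ge0$ there. Every other node of $B_{100r}$ lies in $D$, and there $A\widehat\Pi_r\ge A\Pi_r\ge0$.

(ii) The function $w=\Pi_r-\Pi_{r'}$ is nonnegative. In $B_{100r'}$ it vanishes on $K$ and satisfies $Aw=0$ on $D$, so $Aw\le0$ throughout that cube. Apply Lemma 3.1(i) with $g=C\widehat\Pi_r$.

(iii) Let $\beta=\alpha(y)$, and let $C_0S$ bound $|s_\beta|$. Put $g=\min\{s_\beta+C\Pi_r,\,C_0S\}$ with $C$ large. On $B_{100r}$ we have $g\ge|s_\beta|$, and $g=C_0S$ at the nodes of $K$. Lemma 4.1(iii) and the argument for (i) give $Ag\ge0$ on this cube.

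Moreover $g(y)\le C\Pi_r(y)$, because $s_\beta(y)=0$ if $y\in D$, and $\Pi_r(y)=S$ if $y\in K$. Apply the weak Harnack inequality.

(iv) Cover $Z_h$ by cubes $R_j=B_r(x_j)$ such that the cubes $R_j^*=B_{101r}(x_j)$ have bounded overlap. Define $\Pi^j$ like $\Pi_r$, with $R_j^*$ in place of $B_{100r}$. Then $\kappa_r\le\Pi^j$ on $R_j$. By (i) and Lemma 3.1(ii),

$$G_{R_j^*}(\Pi^j1_{R_j})\le Cr^2\Pi^j\quad\text{on }R_j. \tag{4.3}$$

Let $X_t$ be the chain, killed at rate $A1$, and let $\tau$ be its hitting time of $K$. Define a random measure by

$$\mathfrak m(U)=\int_0^\tau(\mu1_U)(X_t)\,dt+S\,1_{\{\tau<\infty,\ X_\tau\in U\}},$$

with no contribution after killing. Its expected total mass is at most $CS$. The value $\Pi^j(y)$ is the expected mass produced before leaving $R_j^*$, starting from $y$.

Consider the successive excursions that begin on entering $R_j$ and end on leaving $R_j^*$ or at time $\tau$. By (4.3), the expected integral of $\kappa_r1_{R_j}$ over an excursion is at most $Cr^2$ times the expected mass produced during it. Thus $G_D(\kappa_r1_{R_j})\le Cr^2\,\mathbb E\,\mathfrak m(R_j^*)$. Sum over $j$. □

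### 4.2 Approximation by polynomials

We approximate $u$ by polynomials on shrinking cubes, in the manner of Caffarelli [6]. The approximation is allowed to be poor where $\Pi_r$ is large, and this is why no information about the shape of $K$ is needed. Bounds for polynomials are understood on the solid cubes.

**Lemma 4.3.** *For each $\Lambda'\ge1$ there is $C'$ such that, for every $\rho\in(0,10^{-3}]$, some $\delta\in(0,1/4]$ has the following property. Let $r\le\delta$ and $h\le\delta r$. Let $L$ be elliptic, and suppose $|w|\le r^2$ and $|Lw|\le1$ on $B_{r/2}$.*

*Call $(\alpha,g)$ compatible if $g$ is a polynomial of degree at most five, $|g|\le\Lambda'$ on $B_r$, and $|A_\alpha w-g|\le\delta$ on $B_{r/400}$ outside a set of density at most $\delta$. If a compatible pair exists, then there is a polynomial $\widetilde P$ of degree at most four, with $|D^j\widetilde P|\le C'r^{2-j}$ on $B_r$, such that*

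$$|w-\widetilde P|\le C'\rho^5r^2,\qquad|A_\alpha\widetilde P-g|\le C'\rho^3\quad\text{on }B_{\rho r}$$

*for every compatible pair.*

*Proof.* Fix $\rho$ and suppose that the assertion fails along a sequence with $\delta\to0$. Rescale space by $r$ and $w$ by $r^2$. By the Hölder estimate, a subsequence converges uniformly to a continuous function $w_\infty$ on the cube of radius $1/4$.

Take any compatible pairs along a further subsequence. We may assume that $a_q$, evaluated at the center, converges to a matrix $a$, and that the rescaled polynomials converge to $g_\infty$. On smooth functions, the rescaled $A_\alpha$ then converge to $-a:D^2$. We claim that

$$-a:D^2w_\infty=g_\infty\quad\text{in }\{|\xi|<1/400\} \tag{4.4}$$

in the viscosity sense.

If the subsolution property fails, there are a small cube and a smooth $\varphi$ with $-a:D^2\varphi>g_\infty$ on the closed cube, such that $w_\infty-\varphi$ is positive at the center and negative near the boundary. Let $E$ be the exceptional set. Let $\widetilde L$ equal $L$ on $E$ and $A_\alpha$ elsewhere. Far along the sequence, $\widetilde L(w-\varphi)$ is bounded above on this cube by a fixed multiple of $1_E$. By (ABP), $w-\varphi\le o(1)$, a contradiction. The supersolution property is proved in the same way.

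By (4.4), $w_\infty$ is smooth, with interior bounds independent of $\rho$. Its Taylor polynomial $\widetilde P$ of degree four satisfies

$$|w_\infty-\widetilde P|\le\tfrac12C'\rho^5,\qquad|a:D^2\widetilde P+g_\infty|\le\tfrac12C'\rho^3\quad\text{for }|\xi|\le\rho,$$

where $C'$ is fixed by those bounds. The polynomial depends only on $w_\infty$, while the second inequality holds for every limit of compatible pairs. Hence $\widetilde P$, scaled back, has all the required properties far along the sequence. This is a contradiction. □

Fix a center $x$. Given constants $\Gamma$ and $\Gamma'$, say that a polynomial $P$ of degree at most four *has error $N$ at scale $r$* if

$$|A(u-P)|\le N+\Gamma\Pi_r,\qquad|u-P|\le r^2(N+\Gamma'\Pi_r)\quad\text{on }B_r. \tag{4.5}$$

Put

$$e(P,r)=r^2\Big(1+\sum_{j\le2}\sup_{B_r}|D^jP|\Big)+h^2\sum_{j\le4}\sup_{B_r}|D^jP|.$$

**Lemma 4.4.** *There are $\rho,\eta\in(0,1)$ and $\Gamma,\Gamma',C$, depending only on $n,m,\Lambda$, with the following property. Suppose that $r\le\eta$, $h\le\eta r$, and $P$ has error $N$ at scale $r$. Write $\kappa=\kappa_r(x)$ and $e=e(P,r)$. Then some polynomial $P'$ has error $\frac12\rho^2N+C(\kappa+e)$ at scale $\rho r$, and*

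$$|D^j(P'-P)|\le Cr^{2-j}(N+\kappa+e)\quad\text{on }B_r,\qquad0\le j\le4.$$

*Proof.* We choose constants in the order $\rho,\delta,T,\Gamma,C_*,\eta$. Within this proof, $C$ is independent of all of them. We shall take $\Gamma'=C_1\Gamma$, where $C_1$ comes from Lemma 3.1(ii) and is specified in Step 4.

*Step 1: removing the large part of the error.* On $B_r$, write $A(u-P)=f_0+f$ with $|f_0|\le N$ and $|f|\le\Gamma\Pi_r$. Put

$$W=G_{B_r}f,\qquad w=u-P-W.$$

Lemmas 3.1(ii) and 4.2(i) give

$$G_{B_r}|f|\le C\Gamma r^2\Pi_r. \tag{4.6}$$

Thus $|Aw|\le N$ and $|w|\le r^2(N+C\Gamma\widehat\Pi_r)$ on $B_r$. By Lemma 3.1(i), $|w|\le C_2r^2(N+\Gamma\kappa)$ on $B_{r/2}$, for a constant $C_2\ge1$. Set

$$\bar N=C_2N+C_*(\kappa+e).$$

For $C_*$ large, $|w|\le\bar Nr^2$ and $|Aw|\le\bar N$ on $B_{r/2}$.

*Step 2: the equations almost satisfied by $w$.* Let $y\in B_{\rho r}$ and $\alpha=\alpha(y)$. Use (A3), and replace $a_q,b_q,c_q,\phi_q$ by their affine Taylor polynomials at $x$. This gives a polynomial $g_\alpha$ of degree at most five with

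$$|\phi_\alpha-A_\alpha P-g_\alpha|\le Ce\quad\text{on }B_r.$$

We have $A_\alpha w=s_\alpha+(\phi_\alpha-A_\alpha P)-A_\alpha W$. Apply Lemma 4.2(iii) to $s_\alpha$. Apply Lemma 3.3 to $G_{B_r}f^+$ and $G_{B_r}f^-$, whose values at $x$ are at most $C\Gamma r^2\kappa$. With $T=T(\delta)\ge1$ and $C_*$ large, we obtain

$$|A_\alpha w-g_\alpha|\le T\Pi_r(y)+T\Gamma\kappa+Ce\le T\Pi_r(y)+\tfrac12\delta\bar N \tag{4.7}$$

on $B_{r/400}$, outside a set of density at most $\delta$.

Next let $H_0=\bar Nr^2+\bar NG_{B_r}1$. The functions $H_0$ and $(H_0+w)1_{B_{r/2}}$ are nonnegative, are at most $C\bar Nr^2$, and are supersolutions for $A$ on $B_{r/4}$. By Lemma 3.3, $|A_\alpha w|\le C\bar N$ on three quarters of $B_{r/400}$.

Hence $|g_\alpha|\le C(\bar N+T\Pi_r(y))$ on half of that cube. The zero set of a nonzero polynomial has measure zero, so compactness in the space of polynomials of degree at most five gives, for $h/r$ small,

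$$|g_\alpha|\le C_3(\bar N+T\Pi_r(y))\quad\text{on }B_r. \tag{4.8}$$

*Step 3: the new polynomial.* Call $y\in B_{\rho r}$ *good* if $T\Pi_r(y)\le\frac12\delta\bar N$. The center is good when $C_*$ is large. By (4.7) and (4.8), each good node gives a compatible pair $(\alpha,g_\alpha/\bar N)$ for $w/\bar N$, with $\Lambda'=2C_3$. Take $\delta$ from Lemma 4.3, let $\widetilde P$ be $\bar N$ times the resulting polynomial, and put $P'=P+\widetilde P$.

For $\alpha=\alpha(y)$ we have $|s_\alpha(y)|\le C\Pi_r(y)$ and

$$A(u-P')(y)=s_\alpha(y)+g_\alpha(y)-A_\alpha\widetilde P(y)+O(e).$$

At a good node, the absolute value is at most $C\rho^3\bar N+Ce+C\Pi_r(y)$. At any other node, $\bar N\le2T\Pi_r(y)/\delta$, and (4.8) bounds it by $C(T/\delta)\Pi_r(y)$. Choose $\Gamma=CT/\delta$. By Lemma 4.2(ii),

$$|A(u-P')|\le C\rho^3\bar N+Ce+C\Gamma\kappa+\Gamma\Pi_{\rho r}\quad\text{on }B_{\rho r}. \tag{4.9}$$

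*Step 4: the size of $u-P'$.* Write $G_{B_r}|f|=G_{B_{2\rho r}}|f|+H$. By Lemma 3.1(ii), the first term is at most $C_1\Gamma(\rho r)^2\Pi_r$. The function $H$ is nonnegative and satisfies $AH=0$ on $B_{2\rho r}$. Harnack's inequality and (4.6) give $H\le C\Gamma r^2\kappa$ on $B_{\rho r}$. Since $u-P'=(w-\widetilde P)+W$, Lemma 4.2(ii) yields

$$|u-P'|\le(\rho r)^2\big(C\rho^3\bar N+C\Gamma\rho^{-2}\kappa+\Gamma'\Pi_{\rho r}\big)\quad\text{on }B_{\rho r}. \tag{4.10}$$

In (4.9) and (4.10), the coefficient of $N$ is $CC_2\rho^3$. Choose $\rho$ at the outset so that it is at most $\rho^2/2$. □

We can now prove the central estimate.

**Theorem 4.5.** *For every scheme, every minimizing choice $\alpha(\cdot)$, and every $K$ satisfying (4.1),*

$$\sup_{Z_h}|\delta_i^2u|\le C,\qquad\|\Theta_3\|_*\le C,\qquad\|\Theta_4\|_*\le C|\log h|.$$

*Proof.* Let $r_0,\eta_1\le\eta$ be small constants to be chosen. Put $r_l=\rho^lr_0$, and let $l_*$ be the last index with $h\le\eta_1r_l$. All sums below run over $0\le l\le l_*$.

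Since $|u|+|Au|\le C$, the polynomial $P_0=0$ has error $N_0=Cr_0^{-2}$ at scale $r_0$. At each center $x$, Lemma 4.4 gives polynomials $P_l$ with errors $N_l$ at the scales $r_l$. Put

$$e_l=e(P_l,r_l),\qquad U_l=N_l+\kappa_{r_l}+e_l,\qquad\Sigma_j=\sum_lU_lr_l^{2-j}\quad(j=2,3,4).$$

On $B_{r_l}$ we have $|D^jP_l|\le C\sum_{i<l}U_ir_i^{2-j}$. Therefore

$$e_l\,r_l^{2-j}\le Cr_l^{4-j}(1+\Sigma_2)+C(h/r_l)^2\,\Sigma_j.$$

Moreover,

$$N_{l+1}r_{l+1}^{2-j}\le\tfrac12N_lr_l^{2-j}+C(\kappa_{r_l}+e_l)r_l^{2-j}.$$

Sum these inequalities. Since $\sum_l(h/r_l)^2\le2\eta_1^2$, we can fix $\eta_1$, independently of $r_0$, to absorb the term containing $\Sigma_j$. We obtain

$$\Sigma_j\le Cr_0^{-j}+C\sum_l\kappa_{r_l}r_l^{2-j}+C(1+\Sigma_2)\sum_lr_l^{4-j}.$$

For $j=2$ and $r_0$ small, the last occurrence of $\Sigma_2$ can also be absorbed. Lemma 4.2(iv) now gives

$$\|\Sigma_2\|_*\le C(r_0^{-2}+Sr_0^2),\qquad\|\Sigma_3\|_*\le C(r_0^{-3}+Sr_0),\qquad\|\Sigma_4\|_*\le C(l_*+1)(r_0^{-4}+S). \tag{4.11}$$

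The last radius is comparable to $h$. By (A1), the values of a nonnegative supersolution at neighboring nodes are comparable. Hence $\Pi_{r_{l_*}}\le C\kappa_{r_{l_*}}(x)$ on $B_{2mh}(x)$, and (4.5) gives

$$|u-P_{l_*}|\le Ch^2U_{l_*}\le Ch^j\Sigma_j\quad\text{on }B_{2mh}(x).$$

Replace $P_{l_*}$ by its Taylor polynomial of degree $j-1$ at $x$. This adds at most $Ch^j\Sigma_j$ to the error, and the coefficients are at most $C\Sigma_j$. Thus $\Theta_j\le C\Sigma_j$ for $j=3,4$.

By (4.11), $S\le Cr_0^{-3}+Cr_0S$, with $C$ independent of $r_0$. Fixing $r_0$ small gives $S\le C$. The remaining assertions follow from Lemma 4.1(ii), (4.11) and $l_*\le C|\log h|$. □

## 5 Convergence Analysis

### 5.1 Change of scheme

**Proposition 5.1.** *The solutions of (1.2) for two schemes on the same lattice differ by at most $Ch^2|\log h|$.*

*Proof.* By taking the product of the two finite index sets, we may assume that the schemes $A^0_\alpha$ and $A^1_\alpha$ have the same indices. Then $A^t_\alpha=(1-t)A^0_\alpha+tA^1_\alpha$ is a scheme. Let $u^t$ be its solution, and put $K^t=\{u^t=\psi\}$.

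Fix $t$ and a minimizing choice $\alpha(\cdot)$ for $u^t$. For any $t'$ we have $u^t-u^{t'}\le0$ on $K^{t'}$. Outside $K^{t'}$ we have $A^t_\alpha u^t\le\phi_\alpha\le A^{t'}_\alpha u^{t'}$, so

$$A^t_\alpha(u^t-u^{t'})\le|t-t'|\,\big|(A^1_\alpha-A^0_\alpha)u^{t'}\big|. \tag{5.1}$$

This and the corresponding inequality with $t,t'$ exchanged show that $t\mapsto u^t$ is Lipschitz in the supremum norm, with a constant depending on $h$. By (A3), $|(A^1_\alpha-A^0_\alpha)u^t|\le Ch^2\Theta_4$, where $\Theta_4$ is formed from $u^t$.

Fix a node $x$ and a sequence $t_j\to t$ with $t_j\ne t$. Along a subsequence, the indicators of $K^{t_j}$ converge pointwise to that of a set $K$. By continuity, $K$ satisfies (4.1) for $u^t$. The corresponding Green operators converge pointwise on bounded functions, by uniqueness of bounded solutions. Hence (5.1) and Theorem 4.5 give

$$\limsup_{t'\to t}\frac{u^t(x)-u^{t'}(x)}{|t-t'|}\le Ch^2|\log h|.$$

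This holds at every $t$, from the right and from the left. Since $t\mapsto u^t(x)$ is Lipschitz, its derivative is bounded in absolute value by $Ch^2|\log h|$ almost everywhere. □

### 5.2 Change of mesh

Proposition 5.1 lets us choose schemes for which two meshes can be compared exactly.

**Proposition 5.2.** *On $Z_{2h}$ we have $|v_h-v_{2h}|\le Ch^2|\log h|$.*

*Proof.* Let $\omega$ be the tensor product of the weights $(1,4,6,4,1)/16$ on $\{-2,\dots,2\}$. For functions on $Z_h$ and $Z_{2h}$, respectively, define

$$\mathcal Tw(x)=\sum_z\omega(z)w(x+hz),\qquad\mathcal Iw(x)=2^n\sum_{z:\ x+hz\in Z_{2h}}\omega(z)w(x+hz).$$

The restriction of $2^n\omega$ to any coset of $2\mathbb Z^n$ has the same moments as $\omega$ up to order three. In particular, $\mathcal T$ and $\mathcal I$ are averages, reproduce affine functions, and agree on cubics.

Start from the given scheme for the mesh $2h$. On that mesh, add $(2\Lambda)^{-1}(\sum_i\delta_i^2-\sigma\Delta_{m+2})$, with $\sigma>0$ chosen so that this operator annihilates cubics. We obtain a scheme $E_q$ whose off-diagonal weights are at most $-c$ for $0<|z|\le m+2$.

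By (A), $E_q$ can also be applied at all nodes of $Z_h$. The added term commutes with $\mathcal T$ and $\mathcal I$. Thus the commutators $[E_q,\mathcal T]$ and $[E_q,\mathcal I]$ involve only nodes within distance $(2m+2)h$. By (A2), their weights are Lipschitz and of size $O(h)$. By (A3) and (B), they are $O(h^2)$ on cubics.

*From the coarse to the fine mesh.* Let $R$ be the standard discrete Laplacian with step $2h$ minus the one with step $h$. For a small constant $\varepsilon>0$, the operators $F_q=E_q+\varepsilon R$ form a scheme on $Z_h$. For $|z|\le2$, define on $Z_{2h}$

$$E_{q,z}w(y)=E_qw(y)+\big([E_q,\mathcal I]+\varepsilon R\mathcal I\big)w(y-hz).$$

The added weights are $O(h+\varepsilon)$ and lie in the stencil of $E_q$. The added operator is $O(h^2)$ on cubics. Hence the $E_{q,z}$ form a scheme. By construction,

$$F_q\mathcal Iw(x)=2^n\sum_{z:\ x+hz\in Z_{2h}}\omega(z)\,E_{q,z}w(x+hz). \tag{5.2}$$

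Let $u$ solve (1.2) for the scheme $E_{q,z}$, and put $V=\mathcal Iu+Ch^2$. There are two cases at each node $x$.

- If $u=\psi$ at one of the nodes in the sum (5.2), Lemma 4.1(i) gives $V(x)\ge\psi(x)$.
- Otherwise $E_{q,z}u\ge\phi_q$ at all those nodes, and (5.2) gives $F_qV(x)\ge\phi_q(x)$ for every $q$.

Thus $V$ is a supersolution for the scheme $F_q$. The second difference bound of Theorem 4.5 gives $|\mathcal Iu-u|\le Ch^2$ on $Z_{2h}$. By comparison, and by Proposition 5.1 on each lattice,

$$v_h\le v_{2h}+Ch^2|\log h|\quad\text{on }Z_{2h}.$$

*From the fine to the coarse mesh.* Let $\mathcal N=\mathcal T^{m+1}$, whose weights are positive for $|z|\le2m+2$. Let $\mathcal N_z$ be obtained by restricting these weights to $z+2\mathbb Z^n$ and multiplying by $2^n$. The moment property of $\omega$ passes to its convolution powers, so $\mathcal N_z-\mathcal N$ annihilates cubics. Also $\sum_z\omega(z)\mathcal N_z=\mathcal N$. For $|z|\le2$, define on $Z_h$

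$$F_{q,z}w(y)=E_qw(y)+\big([E_q,\mathcal T]+\varepsilon h^{-2}(\mathcal N_z-\mathcal N)\big)w(y-hz).$$

At offsets outside $2\mathbb Z^n$, the negative weights of $-\varepsilon\mathcal N$ dominate the commutator for small $h$. In particular, the weights at $\pm e_i$ are at most $-c$. At nonzero offsets in $2\mathbb Z^n$, the weights of $E_q$ dominate the added ones. Hence the $F_{q,z}$ form a scheme, and

$$E_q\mathcal Tw(x)=\sum_z\omega(z)\,F_{q,z}w(x+hz).$$

If $u$ now solves (1.2) for $F_{q,z}$, the same two cases show that $\mathcal Tu+Ch^2$ is a supersolution for $E_q$ on $Z_{2h}$. As before, $v_{2h}\le v_h+Ch^2|\log h|$.

The structural constants of all the auxiliary schemes depend only on $n,m,\Lambda$. □

### 5.3 Convergence rate

**Theorem 5.3.** *Assume (A) and (B), and let $\|\phi_q\|_{(2)},\|\psi\|_{(2)}\le M$. Then, for $h\le h_0$, $\lambda>1$ and $k>0$,*

$$\sup_{Z_h}|v-v_h|\le CMh^2|\log h|,\qquad\sup_{Z_h}|v-v_{h,\lambda}|\le CMh^2|\log h|+(CM/\lambda)^k.$$

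*Proof.* The solutions of (1.1) and (1.2) are positively homogeneous in $(\phi,\psi)$, so for the first estimate we may take $M=1$. The scheme is monotone, stable and consistent, and (1.1) satisfies the comparison principle for bounded viscosity solutions [9]. By the theorem of Barles and Souganidis [3], $v_{2^{-j}h}(x)\to v(x)$ for every $x\in Z_h$. Proposition 5.2 gives

$$|v(x)-v_h(x)|\le C\sum_{j\ge1}4^{-j}h^2\,|\log(2^{-j}h)|\le Ch^2|\log h|.$$

The second estimate follows from (2.2). □

**Theorem 5.4.** *Assume (A) and (B), with $0<\gamma\le2$. For $h\le h_0$, $\lambda>1$ and $k>0$,*

$$\sup_{Z_h}|v-v_{h,\lambda}|\le C\Big(h^\gamma|\log h|^{\gamma/2}+\lambda^{-\frac{k\gamma}{\gamma+(2-\gamma)k}}\Big),$$

*where $C$ now depends also on $k$, $\gamma$ and the norms $\|\cdot\|_{(\gamma)}$ of the data.*

*Proof.* Mollify $\phi_q$ and $\psi$ with an even kernel of width $\varepsilon\le1$. The data change by at most $C\varepsilon^\gamma$, and by comparison so do $v$ and $v_{h,\lambda}$. The new data have $C^{1,1}$ norms at most $C\varepsilon^{\gamma-2}$. Theorem 5.3 bounds the error by

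$$C\big(\varepsilon^\gamma+\varepsilon^{\gamma-2}h^2|\log h|+\varepsilon^{(\gamma-2)k}\lambda^{-k}\big).$$

Take $\varepsilon=\max\{h|\log h|^{1/2},\ \lambda^{-k/(\gamma+(2-\gamma)k)}\}$. □

## 6 Examples

The first two examples use $n=1$, the single operator $\mathcal Lv=-v''+v$, and the three-point scheme.

**Example 6.1.** For $\phi=\cos x$ and $\psi=2$, the obstacle is inactive and $v_{h,\lambda}(0)-v(0)=h^2/48+O(h^4)$. For $\phi=1$ and $\psi=0$ we have $v=0$, while $v_{h,\lambda}$ is the constant $w$ with $w+\lambda w^{1/k}=1$, so $w\sim\lambda^{-k}$. Both exponents in Theorem 5.3 are therefore optimal.

**Example 6.2.** Let $\phi=0$ and $\psi(x)=-h^\gamma\sin^2(\pi x/h)$. The norm $\|\psi\|_{(\gamma)}$ is bounded independently of $h$, and $v_{h,\lambda}=0$. On the other hand, $v''\ge v\ge-h^\gamma$ and $v(\pm h/2)\le-h^\gamma$. Hence

$$v(0)\le-h^\gamma(1-h^2/8).$$

The exponent of $h$ in Theorem 5.4 is thus optimal over bounded sets of data, for every $\gamma\in(0,2]$.

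**Example 6.3.** Consider the perpetual version of the American butterfly option under uncertain volatility in [25], with interest rate $r>0$ and $0<\sigma_1\le\sigma\le\sigma_2$. In the logarithm $x$ of the price, the negative of the option value solves (1.1) with

$$a_\sigma=\tfrac12\sigma^2,\qquad b_\sigma=r-\tfrac12\sigma^2,\qquad c_\sigma=r,\qquad\phi_\sigma=0,$$

and with $\psi$ equal to minus the payoff. This obstacle is bounded and Lipschitz, so the error is

$$O\big(h|\log h|^{1/2}+\lambda^{-k/(k+1)}\big).$$

For $k=1$, the penalty exponent agrees with the one found at concave kinks by Howison, Reisinger and Witte [14]. The same bound holds for any number of assets, any compact set of positive definite covariance matrices, and any payoff that is bounded and Lipschitz in the logarithmic prices.

## 7 Conclusions

Under assumptions (A) and (B) with $C^{1,1}$ data, monotone schemes for the HJB complementarity problem attain their formal second order, up to a logarithm, whatever the shape of the contact and switching sets. The choice $\lambda=h^{-2/k}$ preserves this accuracy in the penalized problem. The result includes HJB equations without an obstacle, by taking $\psi$ to be a large constant.

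We have treated stationary, uniformly elliptic problems on the whole space. Time-dependent problems, degenerate operators and boundary conditions are not covered, and we do not know whether the logarithm can be removed.
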